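# Location of a moving service facility from a sample of demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension the Weber problem can be solved to any relative accuracy from a random sample whose size does not depend on the demand. We determine the Banach function spaces (spaces with a monotone norm) in which this remains true. One facility is to be located from $n$ independent draws from an arbitrary unknown demand. If the space has no finite cotype, no rule guarantees an expected cost below twice the optimum, whatever $n$ is. Otherwise the space is $q$-concave for some $2\le q<\infty$, and a penalized Weber problem attains expected relative error $O((\log n/n)^{1/q})$. For every such $q$ there is a space where this order, logarithm included, cannot be improved. For trajectories in $L^p$, $1\le p<\infty$, the best possible error has the exact order $n^{-1/\max\{2,p-1\}}$, with constants depending only on $p$, and the Weber point of the sample attains it. Thus the Euclidean rate persists exactly up to $p=3$.

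**Key words:** Location, Weber problem, geometric median, function spaces, cotype, sample complexity

## 1 Introduction

Location Theory has often gained from placing its classical models in wider mathematical settings. The Weber problem, which asks for a point minimizing a weighted sum of distances to given demand points, is a good example. Puerto and Rodríguez-Chía (1999, 2006) replaced the points by trajectories and adapted Weiszfeld's algorithm to $L^p$ spaces. They wanted to know which features of the finite-dimensional problem survive in spaces of functions, and they proposed the model as a way to estimate the median of a stochastic process. This application needs a further property: a facility computed from the observed trajectories must also serve those that have not been observed. In finite dimension this follows from covering arguments. The aim of this paper is to find all the function spaces in which it holds, and the number of observations that it requires.

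Medians in Banach spaces were studied by Kemperman (1987), and estimators in Hilbert spaces have been analyzed under conditions on the distribution (see Cardot et al. (2013)). Without such conditions, Cohen et al. (2016) showed that $O(\varepsilon^{-2})$ samples give relative error $\varepsilon$ for Euclidean distances in any dimension. Up to logarithms, the same number suffices for the Weber point of the sample. This is due to Woodruff and Yasuda (2024) for Euclidean distances and to Danos (2021) for rectilinear ones. Carmel and Krauthgamer (2026) and Carmel et al. (2026) treat constrained versions, and the latter paper includes a proof that order $\varepsilon^{-2}$ is necessary.

For other norms one can turn to general convex stochastic programming (Nemirovski and Yudin (1983), Sridharan (2012)). In $L^p$, $1<p<\infty$, this theory uses $\varepsilon^{-\max\{2,p\}}$ samples, which is optimal for general convex costs. In spaces containing $\ell_1$ it gives no bound, because even linear costs cannot be minimized on the unit ball from a bounded number of samples. Such spaces include $L\log L$, the Lorentz spaces $L^{p,1}$ and the mixed spaces $L^p(L^1)$.

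We show that the Weber problem obeys a different criterion and different rates. A Banach function space admits a sample size independent of the demand if and only if it has finite cotype (Theorem 5.1). This covers the three families just mentioned. The resulting rate is the best possible in terms of the concavity of the space (Theorem 5.2), and the cotype fixes the exponent of the sample size to within one unit (Corollary 5.1). In $L^p$, $1\le p<\infty$, the necessary and sufficient number of samples has order $\varepsilon^{-\max\{2,p-1\}}$, and it is enough to solve the problem of Puerto and Rodríguez-Chía for the sample (Theorem 5.3). This improves the general exponent for every $p>2$. The results concern one facility, and they count samples rather than arithmetic operations.

Section 2 states the model and develops the tools for lower bounds. Section 3 describes the algorithm for general function spaces, and Section 4 establishes its properties. Section 5 proves the rates and gives two examples. Some conclusions close the paper.

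## 2 The model

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Inequalities and operations between functions are understood pointwise almost everywhere.

**Definition 2.1.** *A* **function space** *is a Banach space $X\ne\{0\}$ of measurable real functions on $\Omega$ such that, if $x\in X$ and $y$ is measurable with $|y|\le|x|$, then $y\in X$ and $\|y\|\le\|x\|$. It is* **$q$-concave** *with constant $M\ge1$ if every finite family in $X$ satisfies*

$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le M\,\Big\|\Big(\sum_i|x_i|^q\Big)^{1/q}\Big\|.$$

Trajectories in $\mathbb R^d$ over a time interval $I$ correspond to $\Omega=I\times\{1,\dots,d\}$. In this case we write $Y_p=L^p(\Omega)$, which is the space used by Puerto and Rodríguez-Chía (1999).

Let $q(X)\in[2,\infty]$ be the infimum of the numbers $q\ge2$ for which $X$ is $q$-concave. We use two classical facts. First, $q(X)$ is the infimum of the cotypes of $X$ (Lindenstrauss and Tzafriri (1979), Section 1.f), so finite cotype means $q(X)<\infty$. Second, if $q(X)>2$, then $X$ contains $(1+\eta)$-isomorphic copies of $\ell_{q(X)}^N$ for every $N$ and $\eta>0$ (Maurey and Pisier (1976)).

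A *demand* is a finite set $A\subset X$, of any size, with positive weights $\omega_a$ adding up to one. Its Weber problem is

$$F^*=\inf_{x\in X}F(x),\qquad F(x)=\sum_{a\in A}\omega_a\|x-a\|.$$

The planner knows the norm, but neither $A$ nor the weights. The planner observes $n$ independent draws from $A$, with probabilities $\omega_a$, and applies a *rule* $\hat x:X^n\to X$.

**Definition 2.2.** *The* **sampling error** *$R_n(X)$ is the infimum of the numbers $\eta\ge0$ for which some rule satisfies*

$$\mathbb E\,F(\hat x)\le(1+\eta)F^*\quad\text{for every demand.}\tag{1}$$

The sequence $R_n=R_n(X)$ is nonincreasing. Placing the facility at the first observation shows, by the triangle inequality, that $R_n\le1$.

*Remark 2.1.* If $X$ is separable and the rule is Borel, then (1) extends to every stochastic process $a$ with paths in $X$ and $\mathbb E\|a\|<\infty$, where now $F(x)=\mathbb E\|x-a\|$. Indeed, apply (1) to the uniform demand on $N$ independent copies of $a$. Its expected optimum is at most $F^*$. The $n$ observations and one further draw have distinct indices with probability tending to one as $N\to\infty$, and in that case they are independent copies of $a$.

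We will use the following observation twice.

**Lemma 2.1.** *If $F(z)\le F(c)$, the points $a\in A$ with $\|a-c\|\ge\|z-c\|/4$ have total weight at least $1/3$.*

*Proof:* Let $\pi$ be that weight and assume $\delta=\|z-c\|>0$. The difference $\|z-a\|-\|c-a\|$ is at least $-\delta$ at those points and at least $\delta/2$ at the others. Hence $0\ge(1-\pi)\delta/2-\pi\delta$. □

Our lower bounds use the standard device of hiding random signs in the data. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. Define

$$W_N=\sup_{\|b_1\|=\dots=\|b_N\|=1}\ \mathbb E\,\sup_{x\in X}\sum_{i=1}^N\big(1-\|x-\sigma_ib_i\|\big).$$

Note that $0\le W_N\le N$.

**Lemma 2.2.** *In every nonzero Banach space the following statements hold.*

a) *For $N\ge n$ we have $1-W_n/N\le(1+R_n)(1-W_N/N)$. In particular $W_N\le W_n+NR_n$.*

b) *$W_N\ge\sqrt{N/2}$.*

c) *Suppose that the space contains $(1+\eta)$-isomorphic copies of $\ell_p^N$ for every $\eta>0$. Then $W_N\ge\frac14N^{1-1/(p-1)}$ if $2\le p<\infty$, and $W_N\ge N/2$ if $p=\infty$.*

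*Proof:* a) Fix unit vectors $b_i$ and give weight $1/N$ to each $\sigma_ib_i$. Condition on the indices drawn, and let $S$ be a set of exactly $n$ indices containing them. For $i\notin S$ the sign $\sigma_i$ is independent of $\hat x$, so $\mathbb E\|\hat x-\sigma_ib_i\|\ge1$. The terms with $i\in S$ have expected sum at least $n-W_n$. Thus $\mathbb E F(\hat x)\ge1-W_n/N$. On the other hand, the infimum of $\mathbb E F^*$ over the choice of the $b_i$ is $1-W_N/N$. Averaging (1) over the signs gives the claim.

b) Take all $b_i$ equal to $b$, and $x=\pm b$. This gives $W_N\ge\mathbb E|\sum\sigma_i|\ge\sqrt{N/2}$.

c) By continuity it suffices to work in $\ell_p^N$. Let the $b_i$ be its unit vectors and let $x=t\sum\sigma_ib_i$. For $p=\infty$ take $t=1/2$. For $p<\infty$ take $t=1/(1+(N-1)^{1/(p-1)})$. Then

$$\|x-\sigma_ib_i\|^p=(1-t)^p+(N-1)t^p=(1-t)^{p-1},$$

so each distance is at most $1-t/2\le1-\frac14N^{-1/(p-1)}$. □

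Iterating part a) we obtain

$$W_{2^j}\le1+\sum_{i=0}^{j-1}2^{i+1}R_{2^i}.\tag{2}$$

**Lemma 2.3.** *Let $\alpha_k>0$ be such that $\sqrt k\,\alpha_k$ is nondecreasing, and let $c,C>0$. Suppose that $R_k\le C\alpha_k$ for all $k$, and that every interval $[k,3k]$, $k\ge1$, contains an integer $N$ with $W_N\ge cN\alpha_N$. Then $R_n\ge c'\alpha_n$ for all $n$, where $c'>0$ depends only on $c$, $C$ and a lower bound for $\alpha_1$.*

*Proof:* Let $n$ be a power of two. Since $2^i\alpha_{2^i}\le2^{i/2}\sqrt n\,\alpha_n$ for $2^i\le n$, inequality (2) gives $W_n\le C_1n\alpha_n$ for any $C_1\ge5C+1/\alpha_1$. Choose $J\ge1$ with $c\sqrt J\ge2C_1$, and take $N\in[Jn,3Jn]$ as in the hypothesis. Then $W_N\ge c\sqrt{Nn}\,\alpha_n\ge2C_1n\alpha_n$. Hence

$$R_n\ge(W_N-W_n)/N\ge C_1\alpha_n/(3J).$$

For general $n$ pass to the next power of two, which loses at most a factor $\sqrt2$. □

## 3 The penalized Weber algorithm

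In this section and the next, $X$ is $q$-concave with constant $M$, where $2\le q<\infty$. We need a standard renorming (see Lindenstrauss and Tzafriri (1979), Section 1.d). Put

$$[x]=\sup\Big\{\Big(\sum_i\|\varphi_ix\|^q\Big)^{1/q}:\ \sum_i|\varphi_i|^q\le1\Big\},$$

where the supremum runs over finite families of measurable functions. This is a monotone norm, and

$$\|x\|\le[x]\le M\|x\|,\qquad [x]^q+[y]^q\le\big[(|x|^q+|y|^q)^{1/q}\big]^q.\tag{3}$$

The last inequality follows by joining a decomposition of $x$ and a decomposition of $y$.

Let $m\ge3$ and let $a_0,a_1,\dots,a_{2m}$ be the observations. Set

$$r=1+\frac1{\ln m},\qquad Q=qr,\qquad\theta=\Big(\frac{\ln m}m\Big)^{1/Q}.$$

Then $1<r<2$ and $m^{r-1}<3$. The algorithm has two steps.

1. From $a_0,\dots,a_m$ compute the box
$$B=\Big\{x\in X:\min_{0\le j\le m}a_j\le x\le\max_{0\le j\le m}a_j\Big\},$$
the function $w$ and the number $\rho$ given by
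$$w=\frac1m\sum_{j=1}^m|a_j-a_0|,\qquad\rho=\frac{72M}m\sum_{j=1}^m\|a_j-a_0\|.$$
For functions $y$ with $|y|$ bounded by a multiple of $w$, define the penalty
$$P(y)=\rho^{-q}\,\big[\,|y|^rw^{1-r}\,\big]^q,$$
where the function in brackets is zero wherever $w$ vanishes.

2. Return the minimizer $\hat x$ over $B$ of
$$G(x)=\frac1m\sum_{j=m+1}^{2m}\|x-a_j\|+\theta\rho\,P(x-a_0).\tag{4}$$

Every $x\in B$ satisfies $|x-a_0|\le mw$, so $G$ is well defined. If $\rho=0$, then $B=\{a_0\}$ and we set $P=0$.

*Remark 3.1.* Nemirovski and Yudin (1983) handle $\ell_1^d$ by using an exponent that exceeds one by about $1/\ln d$. Here there is no dimension. Its role is played by the ratio between the width of the box and the function $w$, which is at most $2m$ at every point.

## 4 Properties of the penalized Weber algorithm

Hull properties, which confine an optimal facility to a region spanned by all the demand points, are classical (see Juel and Love (1983)). We first show that in a $q$-concave space the box spanned by a sample is almost as good. For $z\in X$ let $\tilde z\in B$ be its pointwise truncation to the box.

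**Proposition 4.1.** (Hull property) *For every $z\in X$,*

$$\mathbb E\,\big(F(\tilde z)-F(z)\big)_+\le2Mm^{-1/q}F(z).$$

*Proof:* Consider the $m+2$ observations $a_0,\dots,a_{m+1}$. Let $E_i\subset\Omega$ be the set where $a_i$ is strictly larger than all the others or strictly smaller than all the others. Put

$$d_i=\chi_{E_i}\min_{j\ne i}|z-a_j|,\qquad g=\frac1{m+1}\sum_{j=0}^{m+1}|z-a_j|,$$

where $\chi_E$ is the indicator of $E$.

Outside $E_{m+1}$ the value of $a_{m+1}$ lies between the limits of the box, so truncation does not increase the distance to it. Everywhere we have $|z-\tilde z|\le\min_{j\le m}|z-a_j|$. Therefore

$$|\tilde z-a_{m+1}|\le|z-a_{m+1}|+d_{m+1}.$$

Taking norms and averaging first over $a_{m+1}$, we get $\mathbb E(F(\tilde z)-F(z))_+\le\mathbb E\|d_{m+1}\|$.

Each point of $\Omega$ belongs to at most two of the sets $E_i$, and $d_i\le g$. Hence $(\sum d_i^q)^{1/q}\le\sqrt2\,g$. The $d_i$ are identically distributed, so Hölder's inequality and $q$-concavity give

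$$\mathbb E\|d_{m+1}\|\le m^{-1/q}\,\mathbb E\Big(\sum_i\|d_i\|^q\Big)^{1/q}\le\sqrt2\,Mm^{-1/q}\,\mathbb E\|g\|.$$

Finally, $\mathbb E\|g\|\le\frac54F(z)$. □

The next proof adapts the classical argument for the uniform convexity of lattices (Lindenstrauss and Tzafriri (1979), Section 1.f). The linear dependence on $r-1$ in part c) is what gives the correct power of the logarithm.

**Proposition 4.2.** *Assume $\rho>0$, and let $|x|$ and $|y|$ be bounded by multiples of $w$.*

a) *$P(y)\ge(\|y\|/\rho)^Q$.*

b) *If $|y|\le mw$, then $P(y)\le(3M\|y\|/\rho)^q$.*

c) *$\frac12\big(P(x+y)+P(x-y)\big)\ge P(x)+(r-1)P(y)$.*

*Proof:* a) Every monotone norm satisfies $[f^{1/r}g^{1-1/r}]\le[f]^{1/r}[g]^{1-1/r}$ for $f,g\ge0$, by the arithmetic-geometric mean inequality. Apply this to $f=|y|^rw^{1-r}$ and $g=w$, and use $\|y\|\le[y]$ and $[w]\le\rho$.

b) We have $|y|^rw^{1-r}\le m^{r-1}|y|\le3|y|$. Now use (3).

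c) For real $s,t$ and $1\le r\le2$, the two-point inequality (see Ball et al. (1994)) states that

$$\Big(\frac{|s+t|^r+|s-t|^r}2\Big)^{2/r}\ge s^2+(r-1)t^2.$$

Raise it to the power $Q/2\ge1$. The right-hand side becomes at least $|s|^{Q-2}(s^2+(r-1)t^2)$, so for $|t|\le|s|$ we obtain

$$\Big(\frac{|s+t|^r+|s-t|^r}2\Big)^q\ge|s|^Q+(r-1)|t|^Q.\tag{5}$$

If $|t|>|s|$, exchanging $s$ and $t$ gives the larger lower bound $|t|^Q+(r-1)|s|^Q$. Thus (5) always holds. By the convexity of $[\,\cdot\,]^q$, then (5), and then (3),

$$\begin{aligned}\frac{\rho^q}2\big(P(x+y)+P(x-y)\big)&\ge\Big[\frac{|x+y|^r+|x-y|^r}2\,w^{1-r}\Big]^q\\&\ge\Big[\big(|x|^Q+(r-1)|y|^Q\big)^{1/q}w^{1-r}\Big]^q\\&\ge\rho^q\big(P(x)+(r-1)P(y)\big).\qquad\square\end{aligned}$$

We now use the stability method of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010).

**Proposition 4.3.** *Problem (4) has a unique solution $\hat x$ in $B$. For every $y\in B$,*

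$$\mathbb E\big(F(\hat x)\mid a_0,\dots,a_m\big)\le F(y)+\theta\rho\,\big(2+P(y-a_0)\big).\tag{6}$$

*Proof:* Fix $a_0,\dots,a_m$. We may assume $\rho>0$. By Proposition 4.2, for $x,x'\in B$,

$$G(x)+G(x')-2G\Big(\frac{x+x'}2\Big)\ge2\theta\rho(r-1)\Big(\frac{\|x-x'\|}{2\rho}\Big)^Q.\tag{7}$$

Hence every minimizing sequence is Cauchy. The box is closed. The function $G$ is continuous on it, because $\big||y|^r-|y'|^r\big|w^{1-r}\le6|y-y'|$ when $|y|,|y'|\le mw$. This proves existence, and (7) gives uniqueness.

Replace one observation $a_j$, $j>m$, by an independent copy. Let $G'$ and $\hat x'$ be the new objective and solution, and let $\Delta=\|\hat x-\hat x'\|$. The value of each objective at the midpoint of $\hat x$ and $\hat x'$ is at least its minimum. Applying (7) to both objectives therefore gives

$$4\theta\rho(r-1)\Big(\frac\Delta{2\rho}\Big)^Q\le G(\hat x')-G(\hat x)+G'(\hat x)-G'(\hat x')\le\frac{2\Delta}m.$$

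Since $(r-1)\theta^Q=1/m$, it follows that $\Delta\le2\theta\rho$.

The solution $\hat x'$ is distributed as $\hat x$ and is independent of $a_j$. Thus

$$\mathbb E F(\hat x)=\mathbb E\|\hat x'-a_j\|\le\mathbb E\|\hat x-a_j\|+2\theta\rho.$$

Averaging over $j$ gives $\mathbb EF(\hat x)\le\mathbb EG(\hat x)+2\theta\rho\le\mathbb EG(y)+2\theta\rho$, which is (6). □

If $X$ is separable, a minimizing sequence can be chosen measurably among the truncations of a fixed dense sequence. So $\hat x$ is Borel and Remark 2.1 applies.

## 5 The convergence rates

We first settle the question for an arbitrary function space. Then we show that the geometry of $Y_p$ allows a simpler rule and a faster rate.

### 5.1 Case of a general function space

**Theorem 5.1.** *Let $X$ be a function space.*

a) *If $X$ is $q$-concave with constant $M$, where $2\le q<\infty$, then for every demand the algorithm of Section 3 satisfies*
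$$\mathbb E\,F(\hat x)\le\Big(1+760\,M\Big(\frac{\ln m}m\Big)^{1/q}\Big)F^*.$$
*Consequently $R_n(X)\le CM(\ln(2n)/n)^{1/q}$ for all $n$, with an absolute constant $C$.*

b) *If $X$ is not $q$-concave for any finite $q$, then $R_n(X)=1$ for all $n$.*

*In particular, $R_n(X)\to0$ if and only if $X$ has finite cotype.*

*Proof:* a) Fix $z\in X$ and let $\delta=\|z-a_0\|$. If $\rho\ge3M\delta$, we use (6) with $y=\tilde z$. Since $|\tilde z-a_0|\le|z-a_0|$, Proposition 4.2 b) gives $P(\tilde z-a_0)\le1$. If $\rho<3M\delta$, we use (6) with $y=a_0$, noting that $F(a_0)\le F(z)+\delta$. In both cases

$$\mathbb E\big(F(\hat x)\mid a_0,\dots,a_m\big)\le F(z)+\big(F(\tilde z)-F(z)\big)_++3\theta\rho+\delta\chi_{\mathcal E},\tag{8}$$

where $\mathcal E$ is the event that $\rho<3M\delta$ and $F(z)\le F(a_0)$.

Fix $a_0$ with $F(z)\le F(a_0)$. By Lemma 2.1, each of $a_1,\dots,a_m$ is at distance at least $\delta/4$ from $a_0$ with probability at least $1/3$. If this happens for at least $m/6$ of them, then $\rho\ge3M\delta$. By Chebyshev's inequality, $\mathbb P(\mathcal E\mid a_0)\le9/m$. Hence $\mathbb E(\delta\chi_{\mathcal E})\le9F(z)/m$.

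Moreover $\mathbb E\rho\le144MF(z)$. Since $1/q-1/Q=(r-1)/Q$, we also have

$$\theta\le m^{(r-1)/Q}\Big(\frac{\ln m}m\Big)^{1/q}\le\sqrt3\,\Big(\frac{\ln m}m\Big)^{1/q}.$$

Take expectations in (8) and apply Proposition 4.1. As $2+432\sqrt3+9<760$, the first claim follows by taking the infimum over $z$. For the bound on $R_n$, use $m=\lfloor(n-1)/2\rfloor\ge n/3$ if $n\ge7$, and $R_n\le1$ otherwise.

b) By the theorem of Maurey and Pisier and Lemma 2.2 c), $W_N\ge N/2$ for every $N$. Lemma 2.2 a) then gives $1-n/N\le(1+R_n)/2$. Letting $N\to\infty$ we obtain $R_n\ge1$. □

The logarithm in Theorem 5.1 entered through the choice of $r$. Nevertheless, no other rule can remove it.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $2\le q<\infty$ there is a function space $X$, $q$-concave with constant $2$, such that $R_n(X)\ge c(\ln(2n)/n)^{1/q}$ for all $n$.*

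*Proof:* For an integer $L\ge2$ let $s=\lceil(\log_2L)/q\rceil$. Give the set $\Omega_L=\{1,\dots,L\}^s\times\{-1,1\}^s$, with points $(l,\xi)$, the uniform probability. For a function $x$ on $\Omega_L$ and for $1\le j\le s$, $1\le k\le L$, define

$$|x|_L=\Big(L\,\mathbb E_l\big(\mathbb E_\xi|x|\big)^q\Big)^{1/q},\qquad h_{jk}(x)=\mathbb E\big(|x|\ \big|\ l_j=k\big),$$

$$\|x\|_L=\max\Big\{\tfrac12|x|_L,\ \max_{j,k}h_{jk}(x)\Big\}.$$

Jensen's inequality gives $h_{jk}(x)\le|x|_L$, so $\frac12|x|_L\le\|x\|_L\le|x|_L$. By Minkowski's inequality, $|\cdot|_L$ is $q$-concave with constant one. Let $X$ be the $\ell_q$-sum of the spaces with norms $\|\cdot\|_L$, $L\ge2$. It is a function space, $q$-concave with constant $2$.

In the summand $L$ consider the $N=sL$ functions $b_{jk}=\xi_j\chi_{\{l_j=k\}}$. They satisfy $|b_{jk}|_L=h_{jk}(b_{jk})=1$, and every other $h_{j'k'}(b_{jk})$ is at most $1/L$. So they are unit vectors.

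Given signs $\sigma_{jk}$, let $x$ equal $1/2$ at the points where $\xi_j=\sigma_{j,l_j}$ for all $j$, and zero elsewhere. Then $\mathbb E_\xi|x|=2^{-s-1}$ for every $l$, whence $|x|_L\le1/2$. Put $y=x-\sigma_{jk}b_{jk}$. At the points where $l_j=k$ and $x\ne0$ we have $\sigma_{jk}b_{jk}=1$. Therefore

$$h_{jk}(y)=1-2^{-s-1}\ge\tfrac34.$$

By the triangle inequality, $\frac12|y|_L$ and all the other $h_{j'k'}(y)$ are at most $3/4$. Thus $\|y\|_L=1-2^{-s-1}$, and

$$\frac{W_N}N\ge2^{-s-1}\ge\frac14L^{-1/q}=\frac14\Big(\frac sN\Big)^{1/q}\ge\frac1{10}\Big(\frac{\ln(2N)}N\Big)^{1/q}.$$

The last step uses $\ln(2N)\le3\ln L\le3qs$ and $(3q)^{1/q}\le\sqrt6$.

The values $N=sL$ start at $2$, and consecutive values have ratio at most $3$. The result now follows from Theorem 5.1 a) and Lemma 2.3. □

The next result places every function space of finite cotype in a window of length at most one. Let $\kappa(X)$ be the infimum of the numbers $\kappa>1$ such that $R_n(X)=O(n^{-1/\kappa})$, that is, such that $O(\varepsilon^{-\kappa})$ samples give relative error $\varepsilon$.

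**Corollary 5.1.** *If $X$ is a function space with $q(X)<\infty$, then*

$$\max\{2,\,q(X)-1\}\le\kappa(X)\le q(X).$$

*Proof:* The upper bound follows from Theorem 5.1. If $R_n=O(n^{-1/\kappa})$ with $\kappa>1$, then (2) gives $W_N=O(N^{1-1/\kappa})$ along the powers of two. Lemma 2.2 b) forces $\kappa\ge2$. If $q(X)>2$, the theorem of Maurey and Pisier and Lemma 2.2 c) force $\kappa\ge q(X)-1$. □

The spaces of Theorem 5.2 attain the upper end. We show next that the spaces $Y_p$, for which $q(Y_p)=\max\{2,p\}$, attain the lower end.

### 5.2 Case $X=Y_p$, $1\le p<\infty$

Cohen et al. (2016) exploit the fact that the Euclidean Weber objective can be flat in at most one direction. For $p>2$ we use a related fact: the solution of the sampled problem stays close to a line, and sampling fluctuations are small near a line. The separation of the objective into a linear part and a nonnegative remainder is as in Carmon et al. (2023).

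In the following three lemmas $2<p<\infty$ and $p'=p/(p-1)$. We write $C_p$ for constants depending only on $p$, which may change from line to line. Besides symmetrization and Khintchine's inequality, we use two standard tools.

- *Contraction* (Ledoux and Talagrand (1991), Theorem 4.12). If the functions $\varphi_i$ are 1-Lipschitz and vanish at zero, then $\mathbb E\sup_{t\in T}|\sum\sigma_i\varphi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum\sigma_it_i|$ for bounded $T\subset\mathbb R^n$.
- *Bounded differences* (Boucheron et al. (2013), Chapters 2, 3 and 6). Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then its variance is at most $nb^2$. The maximum of $k$ such functions, each centered, has expectation at most $b\sqrt{n\ln k}$.

**Lemma 5.1.** *For all $v_1,\dots,v_n\in Y_p$,*

$$\mathbb E\sup_{\|y\|\le1}\Big|\sum_i\sigma_i\big(\|v_i+y\|-\|v_i\|\big)\Big|\le C_p\,n^{1/p'}.$$

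*Proof:* Put $\lambda=n^{1/p'}\ge\sqrt n$ and $\nu_\tau(z)=\max\{\|z\|,\tau\}$. We first prove that, for all $v_i$ and $\tau>0$,

$$\mathbb E\sup_{\|y\|\le2\tau}\Big|\sum_i\sigma_i\big(\nu_\tau(v_i+y)-\nu_\tau(v_i)\big)\Big|\le C_p\tau\lambda.\tag{9}$$

By scaling assume $\tau=1$, and let $c_i=\nu_1(v_i)^{1-p}$. For $\|y\|\le2$ we have $\nu_1(v_i+y)\ge\nu_1(v_i)/3$. On this ball, therefore, $\nu_1(v_i+y)$ is a $3^{p-1}$-Lipschitz function of $c_i\|v_i+y\|^p$. By contraction, it suffices to bound the expected supremum of $|\sum\sigma_ic_i(\|v_i+y\|^p-\|v_i\|^p)|$. This sum equals

$$\|y\|^p\sum_i\sigma_ic_i+\int_\Omega\int_0^{y(t)}T(t,s)\,ds\,d\mu(t),$$

where $T(t,s)=\sum_i\sigma_ic_i\big(\psi(v_i(t)+s)-\psi(s)\big)$ and $\psi(s)=p|s|^{p-2}s$. The first term contributes at most $2^p\sqrt n$. The absolute value of the second is at most

$$\frac{2^p\lambda}p+\int_\Omega\int_{\mathbb R}\big(|T(t,s)|-\lambda|s|^{p-1}\big)_+\,ds\,d\mu(t),\tag{10}$$

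which does not depend on $y$.

Define the following functions of $t$:

$$\alpha=\Big(\sum_ic_i^2|v_i|^{2p-2}\Big)^{1/2},\qquad\beta=\Big(\sum_ic_i^2v_i^2\Big)^{1/2},\qquad s_0=\max\Big\{\Big(\frac\alpha\lambda\Big)^{1/(p-1)},\frac\beta\lambda\Big\}.$$

Since $|\psi(v+s)-\psi(s)|\le C_p(|v|^{p-1}+|v||s|^{p-2})$, Khintchine's inequality gives

$$\big(\mathbb E|T|^{p+1}\big)^{1/(p+1)}\le C_p\lambda\,s_0\max\{s_0,|s|\}^{p-2}.$$

For $|s|\le s_0$ the integrand in (10) thus has expectation at most $C_p\lambda s_0^{p-1}$. For $|s|>s_0$ the inequality $(|T|-b)_+\le|T|^{p+1}/b^p$ bounds its expectation by $C_p\lambda s_0^{p+1}s^{-2}$. Hence the double integral has expectation at most $C_p\lambda\int s_0^p\,d\mu$. Because $p'<2<p$,

$$\int\alpha^{p'}d\mu\le\sum_ic_i^{p'}\|v_i\|^p\le n=\lambda^{p'},\qquad\|\beta\|^2\le\sum_ic_i^2\|v_i\|^2\le n\le\lambda^2.$$

So $\int s_0^p\,d\mu\le2$, which proves (9).

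To remove the truncation, write

$$\|z\|=\nu_1(z)-\sum_{k\ge0}g_k(z),\qquad g_k=\nu_{2^{-k}}-\nu_{2^{-k-1}}.$$

We have $0\le g_k\le2^{-k-1}$, and $g_k(z)=0$ for $\|z\|\ge2^{-k}$. Therefore

$$\sup_{y\in Y_p}\Big|\sum_i\sigma_ig_k(v_i+y)\Big|=\max_{1\le j\le n}S_{kj},$$

where $S_{kj}$ is the supremum over the ball $\|y+v_j\|\le2^{-k}$.

The value at the center of that ball has expectation at most $2^{-k}\sqrt n$. Applying (9) to the vectors $v_i-v_j$, with $\tau=2^{-k}$ and with $\tau=2^{-k-1}$, we get $\mathbb ES_{kj}\le C_p2^{-k}\lambda$. One sign changes $S_{kj}$ by at most $2^{-k}$. Since $p'<2$, it follows that

$$\mathbb E\max_jS_{kj}\le2^{-k}\big(C_p\lambda+\sqrt{n\ln n}\big)\le C_p2^{-k}\lambda.$$

Summing over $k$ and using (9) with $\tau=1$ completes the proof. □

**Lemma 5.2.** *For each $a\in A$ let $\gamma_a$ belong to the unit ball of $Y_{p'}$. Given the observations $a_1,\dots,a_n$, put*

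$$f_a(x)=\|x-a\|-\|a\|+\langle\gamma_a,x\rangle,\qquad Z(x)=\sum_{a\in A}\omega_af_a(x)-\frac1n\sum_{i=1}^nf_{a_i}(x).$$

*Then, for every fixed unit vector $u$ and every $r_0>0$,*

$$\mathbb E\sup_{\|x\|\le r_0}\Big(Z(x)-C_p\,n^{-1/p}\operatorname{dist}(x,\mathbb Ru)\Big)\le\frac{34\,r_0}{\sqrt n}.$$

*Proof:* For integers $k\ge0$ and $|j|\le2^{k+1}$ let $\delta_k=2^{-k}r_0$ and

$$O_{kj}=\sup_{\|y\|\le2\delta_k}\big|Z(j\delta_ku+y)-Z(j\delta_ku)\big|.$$

Symmetrization and Lemma 5.1 give $\mathbb EO_{kj}\le C_p\delta_kn^{-1/p}$. For the linear part we have used

$$\mathbb E_\sigma\Big\|\sum_i\sigma_i\gamma_{a_i}\Big\|_{p'}^{p'}\le\int\Big(\sum_i\gamma_{a_i}^2\Big)^{p'/2}d\mu\le n.$$

Each $f_a$ is 2-Lipschitz, so one observation changes $O_{kj}$ by at most $8\delta_k/n$. Hence $U=\big(\sum_{k,j}(O_{kj}-\mathbb EO_{kj})^2\big)^{1/2}$ satisfies

$$\mathbb EU^2\le\sum_{k\ge0}5\cdot2^k\cdot\frac{64\,\delta_k^2}n=\frac{640\,r_0^2}n.$$

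Let $U_0=\sup_{|s|\le2r_0}|Z(su)|$. The function $s\mapsto Z(su)$ is Lipschitz and vanishes at zero. Its right derivative at each point is an average of $n$ independent centered variables of variance at most $4$. Integrating gives $\mathbb EU_0\le8r_0/\sqrt n$.

Now let $\|x\|\le r_0$ and $\delta=\operatorname{dist}(x,\mathbb Ru)$. If $\delta=0$, then $Z(x)\le U_0$. Otherwise choose $k$ with $\delta_k/2<\delta\le\delta_k$. A point of the line nearest to $x$ has norm at most $2r_0$, so $\|x-j\delta_ku\|\le2\delta_k$ for some admissible $j$. Therefore

$$Z(x)\le U_0+O_{kj}\le U_0+U+C_pn^{-1/p}\delta.$$

Since $\mathbb E(U_0+U)\le34r_0/\sqrt n$, the lemma follows. □

**Lemma 5.3.** *Let $\gamma_a$ be a subgradient of $\|\cdot-a\|$ at the origin, and let $D_a(x)=\|x-a\|-\|a\|-\langle\gamma_a,x\rangle$. There is a unit vector $u_a$ such that*

$$\operatorname{dist}(x,\mathbb Ru_a)^p\le p\,2^{p-1}D_a(x)\,\|x-a\|^{p-1}\qquad\forall x\in Y_p.$$

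*Proof:* Let $u$, $v$ and $\gamma$ have norm one, with $\langle\gamma,u\rangle=1$. By Clarkson's inequality,

$$\Big\|\frac{u-v}2\Big\|^p\le1-\Big\|\frac{u+v}2\Big\|^p\le p\Big(1-\Big\|\frac{u+v}2\Big\|\Big)\le\frac p2\big(1-\langle\gamma,v\rangle\big).$$

By homogeneity, every $y$ satisfies

$$\operatorname{dist}(y,\mathbb Ru)^p\le p\,2^{p-1}\big(\|y\|-\langle\gamma,y\rangle\big)\|y\|^{p-1}.\tag{11}$$

If $a\ne0$, use (11) with $u_a=-a/\|a\|$, $\gamma=\gamma_a$ and $y=x-a$. If $a=0$, write $\gamma_a=t\gamma$ with $\|\gamma\|_{p'}=1$ and $0\le t\le1$, and choose a unit vector $u_a$ with $\langle\gamma,u_a\rangle=1$. Then $D_a(x)\ge\|x\|-|\langle\gamma,x\rangle|$, and we use (11) with $y=\pm x$. □

The next theorem allows a convex feasible set, which can describe a speed limit or a corridor for the facility. We write $F_n(x)=\frac1n\sum_{i=1}^n\|x-a_i\|$.

**Theorem 5.3.** *Let $1\le p<\infty$. There are constants $c_p,C_p>0$, depending only on $p$, with the following properties.*

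a) *Let $K\subset Y_p$ be nonempty, closed and convex, and let the rule $\hat x$ select any minimizer of $F_n$ over $K$. Then, for every demand and every $n$,*
$$\mathbb E\,F(\hat x)\le\big(1+C_p\,n^{-1/\max\{2,p-1\}}\big)\inf_KF.$$

b) *For every $n$,*
$$c_p\,n^{-1/\max\{2,p-1\}}\le R_n(Y_p)\le C_p\,n^{-1/\max\{2,p-1\}}.$$

*Proof:* a) Case $1\le p\le2$.

By Schoenberg (1938) there is a map $\phi$ from $Y_p$ into a Hilbert space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|$. Let $\bar\phi$ and $V$ be the mean and the total variance of $\phi(a_1)$, and let $\bar\phi_n$ be the sample mean. Then $F(x)=\|\phi(x)-\bar\phi\|^2+V$, and $\hat x$ minimizes $\|\phi(x)-\bar\phi_n\|$ over $K$. For $z\in K$ it follows that

$$\|\phi(\hat x)-\bar\phi\|\le\|\phi(z)-\bar\phi\|+2\|\bar\phi_n-\bar\phi\|.$$

Square this inequality and use $\mathbb E\|\bar\phi_n-\bar\phi\|^2=V/n$. We obtain

$$\mathbb EF(\hat x)\le F(z)+4\|\phi(z)-\bar\phi\|\sqrt{V/n}+4V/n\le\big(1+2n^{-1/2}+4n^{-1}\big)F(z).$$

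Case $2<p<\infty$.

By reflexivity $F$ has a minimizer in $K$, and we translate it to the origin. If $F(0)=0$ there is nothing to prove, so we scale to $F(0)=1$. The optimality condition provides subgradients $\gamma_a$ of $\|\cdot-a\|$ at the origin with $\sum_a\omega_a\langle\gamma_a,x\rangle\ge0$ on $K$. Define $Z$, $D_a$ and $u_a$ with these subgradients. A direct computation gives

$$Z(x)=F(x)-1+\frac1n\sum_iD_{a_i}(x)+\sum_a\omega_a\langle\gamma_a,x\rangle+2\big(F_n(0)-F_n(x)\big).$$

At $\hat x$ the last two terms are nonnegative. Therefore

$$F(\hat x)-1+\frac1n\sum_iD_{a_i}(\hat x)\le Z(\hat x).\tag{12}$$

Let $V_i\ge0$ be the supremum in Lemma 5.2 for $r_0=48$ and $u=u_{a_i}$. Replacing $a_i$ in $Z$ by an independent copy makes $Z$ independent of $u_{a_i}$, and changes it by at most $4r_0/n$ on the ball. Hence $\mathbb EV_i\le38r_0/\sqrt n$.

Suppose that $\|\hat x\|\le48$. By Lemma 5.3 and Young's inequality, for every $i$,

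$$\begin{aligned}Z(\hat x)&\le V_i+C_pn^{-1/p}D_{a_i}(\hat x)^{1/p}\|\hat x-a_i\|^{1/p'}\\&\le V_i+D_{a_i}(\hat x)+C_pn^{-1/(p-1)}\|\hat x-a_i\|.\end{aligned}$$

Average over $i$ and insert the result in (12). The terms $D_{a_i}$ cancel. As $F_n(\hat x)\le F_n(0)$, we get

$$F(\hat x)-1\le\frac1n\sum_iV_i+C_pn^{-1/(p-1)}F_n(0).$$

The right-hand side is nonnegative and has expectation at most $C_p(n^{-1/2}+n^{-1/(p-1)})$.

It remains to consider the event $\mathcal E=\{\|\hat x\|>48\}$. We always have

$$F(\hat x)-1\le\|\hat x\|\le F_n(\hat x)+F_n(0)\le2F_n(0),$$

which also settles the case $n<12$. Let $n\ge12$. On $\mathcal E$, Lemma 2.1 applied to $F_n$ shows that at least $n/3$ observations have norm larger than $12$. In particular, this holds for at least $n/4$ of $a_2,\dots,a_n$. Each has this property with probability at most $1/12$. By Chebyshev's inequality, $\mathcal E$ is therefore contained in an event of probability at most $3/n$ that is independent of $a_1$. The same argument applies to every index, so $\mathbb E(2F_n(0)\chi_{\mathcal E})\le6/n$. This proves a).

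b) For $K=Y_p$ a minimizer of $F_n$ exists, by reflexivity if $p>1$ and by taking pointwise medians if $p=1$. So a) gives the upper bound. The space $Y_p$ contains $\ell_p^N$ isometrically. Hence Lemma 2.2 b) and c) give $W_N\ge\frac14N\alpha_N$ with $\alpha_N=N^{-1/\max\{2,p-1\}}$, and Lemma 2.3 gives the lower bound. □

We finish with two examples. The first, modeled on a construction of Shalev-Shwartz et al. (2010), shows that the rule of Theorem 5.3 cannot replace the algorithm of Section 3 in a general function space.

**Example 1.** Let $X$ consist of the pairs $(u,v)$ of square-summable families, with $u$ indexed by $\mathbb N$ and $v$ by the finite sets $S\subset\mathbb N$. Set

$$\|(u,v)\|=\max\Big\{\|u\|_2,\ \|v\|_2,\ \sup_{S,\ i\notin S}\big(|u_i|+|v_S|\big)\Big\}.$$

This norm is within a factor $\sqrt2$ of the Hilbert norm, so $X$ is a 2-concave function space. Take the uniform demand on the points $(e_i,0)$, $i\le L$, where the $e_i$ are unit vectors. Then $F^*\le1$.

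Fix $n\ge2$ and let $L\to\infty$. With probability tending to one, the observed indices form a set $S$ of size $n$. Put $\bar e=\frac1n\sum_{i\in S}e_i$ and $\tau=\sqrt{1-1/n}$. The point $(\bar e,\tau e_S)$ is at distance $\tau$ from every observation. It minimizes $F_n$, because $\tau$ is already the optimal value for the Euclidean distances between the first components. However, its distance to every unobserved demand point is at least $1+\tau$. Thus an optimal solution for the sample can cost almost twice the optimum, while the relative error of the penalized algorithm tends to zero.

The second example shows that Theorem 5.1 needs the monotonicity of the norm.

**Example 2.** For each $N$ take a space with basis $e_1,\dots,e_N$ and $f_\sigma$, $\sigma\in\{-1,1\}^N$. Let its unit ball be the convex hull of the vectors $\pm e_i$, $\pm f_\sigma$ and $\pm2(\sigma_ie_i-f_\sigma)$. Its norm lies between $\frac14\|\cdot\|_1$ and $\|\cdot\|_1$.

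Consider the functional with value $1$ at $e_i$, value $0$ at the other $e_j$, and value $\sigma_i/2$ at each $f_\sigma$. It is bounded by one on the unit ball, so $\|e_i\|=1$. Since $\|f_\sigma-\sigma_ie_i\|\le1/2$, we have $W_N\ge N/2$. The $\ell_1$-sum of these spaces is isomorphic to $\ell_1$ and so has cotype 2. Yet Lemma 2.2 a) gives $R_n=1$ for all $n$.

## 6 Conclusions

The Weber problem in a function space can be solved from a sample of size independent of the demand exactly when the space has finite cotype. There is no intermediate behavior: either the error decreases as a power of $n$, or no sample improves on the guarantee given by one observation. The proof uses the order structure of the space twice, to confine the facility to a box and to build a uniformly convex penalty from the data. This is why it reaches spaces where general convex problems cannot be solved from samples.

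For the moving facility model in $L^p$, $1\le p<\infty$, solving the problem for the observed trajectories is optimal up to a factor depending on $p$. No smoothness of the trajectories is needed, and the required sample size has order $\varepsilon^{-2}$ for $p\le3$ and $\varepsilon^{-(p-1)}$ for $p\ge3$. We leave open which geometric property of a given norm fixes its exponent inside the window of Corollary 5.1.
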